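\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}
\newtheorem{assumption}[prop]{Hypothesis}
\newtheorem{example}[prop]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Universality of initial enlargements among the semimartingale enlargements of a Brownian filtration}
\author{Claude}
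\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inside information is modelled either by one random variable known at time zero or by a general filtration. We show that the first model is universal. Let $\FF$ be the filtration of a Brownian motion $B$ on $[0,T]$, and let $\GG\supset\FF$ be a countably generated filtration, with no news at the instant $T$, in which $B$ is a semimartingale. For each $\eps>0$ we construct, on an extension of the probability space, a real random variable $L$ such that the initial enlargement $\FF^L$ contains $\GG$ and every $\GG$-semimartingale is an $\FF^L$-semimartingale. The additional information drift has weak-$L^2$ norm at most $\eps$. The values of all control problems with a given compact control set, and a given bound on the size and Lipschitz constants of the data, change by at most $\eps$. The exponent $2$ is critical. If $\GG$ has a square-integrable drift $\alpha$, the infimum of the mutual information $I(L;B)$ over all $L$ with $\GG\subset\FF^L$ is either $\frac12\E\int_0^T\alpha_t^2dt$ or infinite, and both cases occur. We give two applications, to the maximization of wealth and to martingale representation.
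\end{abstract}

\small\tableofcontents\normalsize

\section{Introduction}

It\^o \cite{Ito} observed that a Brownian motion $B$ is still a semimartingale when its terminal value is added to its filtration $\FF$ at time zero. The theory that grew from this observation has two branches (see Jeulin \cite{Jeulin}). An \emph{initial} enlargement $\FF^L$ reveals one random variable $L$ at the outset, and its main tool is the density condition of Jacod \cite{Jacod}. A \emph{progressive} or dynamic enlargement $\GG$ receives news as time passes, for example the occurrence of a random time, or a signal whose noise dies out, as in Corcuera et al.\ \cite{CIKN}.

Both branches are used to describe an insider in a financial market. The portfolio problems of Pikovsky and Karatzas \cite{PK} and of Le\'on, Navarro and Nualart \cite{LNN} belong to the first, and those of Biagini and {\O}ksendal \cite{BO} to the second. The two appear side by side in the paper of Le\'on, Peralta and Rodr\'iguez \cite{LPR}, which is our starting point. Their verification theorem concerns an initial enlargement whose information drift is in $L^p$ for some $p>1$. Their converse concerns an arbitrary filtration, and says that the existence of an optimal control forces $B$ to be a semimartingale in it. So the converse seems to end in a much larger class of filtrations than the one where the verification theorem begins. We ask how much larger this class really is.

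Several links between the two branches are known. Kchia, Larsson and Protter \cite{KLP} use the fact that the initial and progressive enlargements by a random time agree after that time. Ankirchner, Dereich and Imkeller \cite{ADI} and Kchia and Protter \cite{KP} approximate a dynamic enlargement by making a new initial enlargement at each point of a partition. With finitely many dates, the news can be generated from the public information and from variables fixed in advance, by iterating the functional representation lemma (see \cite{LEG}). Beiglb\"ock and Lacker \cite{BL} prove related approximations in law for causal couplings. None of these results places a general continuous-time filtration inside a single initial enlargement. One could of course let $L$ generate $\cG_T$, but this discloses the whole path of $B$ and destroys the semimartingale property.

Our first goal is to prove that exact containment can be had at an arbitrarily small cost. Every countably generated enlargement $\GG$ with $\cG_T=\cG_{T-}$ in which $B$ is a semimartingale is contained, on an extension of the space, in an initial enlargement that preserves all $\GG$-semimartingales. This initial enlargement has almost the same drift as $\GG$, and almost the same value for control problems with bounded Lipschitz data and compact control set (Theorem \ref{th:main}). In particular, for $1\le p<2$, the enlargements with a drift in $L^p$ are exactly the filtrations lying between $\FF$ and an initial enlargement with a drift in $L^p$. The containment itself does not need a Brownian motion. It holds whenever the insider can never guess the next piece of public information exactly, and this condition is also necessary if $\GG$ carries some Brownian motion (Theorem \ref{th:embed}).

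The second goal is to understand the exponent $p=2$, which governs both logarithmic utility and the quadratic cost of \cite{LPR}. Here universality fails, and a dichotomy takes its place (Theorem \ref{th:critical}). For an enlargement with square-integrable drift, the information about $B$ that must be handed over at time zero can either be made arbitrarily close to half the energy of the drift, or else it is infinite. To our knowledge these results are new.

The construction encrypts each piece of future news with a one-time pad (Shannon \cite{Shannon}). The key is read from the public filtration just after the news is due, in a short window whose position is chosen at random, and $L$ lists the positions and the ciphertexts. Keys are extracted by random hashing, as in privacy amplification \cite{BBR}. The proof of the dichotomy adapts the superhedging argument of El Karoui and Quenez \cite{EKQ}, and the example with infinite cost is a form of Tsirelson's equation (see Yor \cite{Yor}).

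Section \ref{sec:setting} fixes the framework. Section \ref{sec:embed} contains the embedding theorem for a general pair of filtrations. In Section \ref{sec:drift} we estimate the drift and the value function in the Brownian case. Section \ref{sec:critical} treats the critical exponent, and Section \ref{sec:appl} gives the two applications.

\section{Statement of the problem for a general flow of information}\label{sec:setting}

We work on a complete probability space $(\Omega,\cF,P)$ with a finite horizon $T$. Throughout the paper, a \emph{filtration} $\HH=\{\cH_t\}_{t\in[0,T]}$ satisfies the usual conditions and the following two conventions: $\cH_T=\bigvee_{t<T}\cH_t$, and $\cH_T$ is countably generated up to null sets. Thus each $\cH_t$ is generated, up to null sets, by one real random variable. The initial enlargement $\HH^L$ of $\HH$ by a random variable $L$ is
\[
\cH^L_t=\bigcap_{s>t}\big(\cH_s\vee\sigma(L)\big)\quad(t<T),\qquad \cH^L_T=\cH_T\vee\sigma(L).
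\]
If $L$ takes finitely many values, then $\cH^L_t=\cH_t\vee\sigma(L)$. A sequence of real random variables can be coded as a single one, and we do so without comment. When $\Omega$ is extended, filtrations are lifted and completed. A \emph{sign} is a random variable with values in $\{-1,1\}$.

Given $\FF\subset\GG$, we look for $L$ such that $\FF^L$ contains $\GG$ but predicts the future hardly better than $\GG$ does. The next definition makes this precise.

\begin{defi}
Let $\GG\subset\HH$. We say that $\GG$ is \emph{$\eps$-immersed} in $\HH$ if, for every square-integrable $\GG$-martingale $M$ and all $0\le t_0<\dots<t_k\le T$,
\begin{equation}\label{eq:imm}
\sum_{i<k}\E\big|\E(\Delta_iM\mid\cH_{t_i})\big|\le\eps\|M_T\|_2,\qquad\text{where }\Delta_iM=M_{t_{i+1}}-M_{t_i}.
\end{equation}
\end{defi}

For $\eps=0$ this is the usual immersion property. The sum in \eqref{eq:imm} can only increase when points are added to the partition.

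\begin{rmk}\label{rm:imm}
Suppose that $\GG$ is $\eps$-immersed in $\HH$.
\begin{itemize}
\item[i)] Square-integrable $\GG$-martingales are $\HH$-quasimartingales, hence $\HH$-semimartingales. Every semimartingale is the sum of a locally bounded local martingale and a process of finite variation \cite[Chapter III]{Protter}. Therefore every $\GG$-semimartingale is an $\HH$-semimartingale. This property is called hypothesis (H$'$).
\item[ii)] Taking the partition $\{s,T\}$ gives $\E|\E(Z\mid\cH_s)-\E(Z\mid\cG_s)|\le\eps\|Z\|_2$ for $Z\in L^2(\cG_T)$.
\item[iii)] If $\HH$ is $\eps'$-immersed in $\HH'$, then $\GG$ is $(\eps+\eps')$-immersed in $\HH'$. Indeed, the variables $d_i=\Delta_iM-\E(\Delta_iM\mid\cH_{t_i})$ are the increments of the $\HH$-martingale with terminal value $\sum_id_i$, whose $L^2$ norm is at most $\|M_T\|_2$. Moreover, $\E(\Delta_iM\mid\cH'_{t_i})=\E(\Delta_iM\mid\cH_{t_i})+\E(d_i\mid\cH'_{t_i})$.
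\end{itemize}
\end{rmk}

The only assumption that the embedding requires of the pair $\FF\subset\GG$ is the following.

\begin{assumption}\label{hyp}
For all $s<t$, if $X$ is a real random variable generating $\cF_t$, then $P(X=\gamma)=0$ for every $\cG_s$-measurable random variable $\gamma$.
\end{assumption}

This does not depend on the choice of $X$. It is equivalent to saying that the conditional law of $X$ given $\cG_s$ has almost surely no atoms.

\begin{prop}\label{pr:hyp}
If some $\FF$-adapted Brownian motion $B$ is a $\GG$-semimartingale, then Hypothesis \ref{hyp} holds.
\end{prop}

\begin{proof}
Write $B|_{[0,t]}=\Phi(X)$ with $\Phi$ Borel. On the $n$-th dyadic partition of $[s,t]$, consider the step process whose values are the signs of the increments of the path $\Phi(\gamma)$. It is $\GG$-predictable and bounded by $1$, so the integrals of these processes against $B$ are bounded in probability. On $\{X=\gamma\}$ they equal $\sum_i|\Delta_iB|$, which tends to infinity almost surely. Hence this event is null.
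\end{proof}

\section{The embedding theorem for a pair of filtrations}\label{sec:embed}

In this section $\FF$ is an arbitrary filtration. We first describe the pieces of information from which $L$ is built.

\begin{defi}
Let $0\le a<a+h\le T$. An \emph{$(a,h)$-sign} for $\HH$ is an $\cH_{a+h}$-measurable sign $C$ such that $\|\E(C\mid\cH_a)\|_2\le h$. Its \emph{window} is $(a,a+h]$.
\end{defi}

\begin{lemma}\label{le:key}
Let $\FF\subset\HH$ satisfy Hypothesis \ref{hyp}, and let $0\le a<a+h\le T$. There is an $\cF_{a+h}$-measurable sign $K$ such that $\xi K$ is an $(a,h)$-sign for $\HH$ whenever $\xi$ is an $\cH_a$-measurable sign.
\end{lemma}

\begin{proof}
Let $X$, with values in $[0,1)$, generate $\cF_{a+h}$, and put $A_i=\{i2^{-n}\le X<(i+1)2^{-n}\}$. For $e\in\{-1,1\}^{2^n}$ let $K_e=\sum_ie_i1_{A_i}$. The average over $e$ of $\|\E(K_e\mid\cH_a)\|_2^2$ is $\E\sum_iP(A_i\mid\cH_a)^2$. It tends to zero as $n\to\infty$, because the conditional law of $X$ has no atoms. So some $K=K_e$ satisfies $\|\E(K\mid\cH_a)\|_2\le h$, and multiplication by $\xi$ does not change this norm.
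\end{proof}

Revealing such a sign may give a large drift to a martingale that moves only inside the window. But a martingale cannot do most of its moving in each of many disjoint windows. This is why we choose the window at random.

\begin{lemma}\label{le:window}
For $j=1,\dots,m$, let $C_j$ be an $(a_j,h_j)$-sign for $\HH$, and assume that the windows are disjoint. Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $\cH_T$. Then $\HH$ is $(m^{-1/2}+\max_jh_j)$-immersed in $\HH^{(J,C_J)}$.
\end{lemma}

\begin{proof}
Let $M$ be a square-integrable $\HH$-martingale. We may assume that the partition contains the endpoints of all the windows. Put $N^j_t=\E(C_j\mid\cH_t)$. Since $1_{\{C_j=c\}}=(1+cC_j)/2$ and $\E(\Delta_iM\mid\cH_{t_i})=0$,
\begin{align*}
\E\big|\E(\Delta_iM\mid\cH_{t_i}\vee\sigma(J,C_J))\big|
&=\frac1m\sum_{j=1}^m\sum_{c=\pm1}\E\big|\E(1_{\{C_j=c\}}\Delta_iM\mid\cH_{t_i})\big|\\
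&=\frac1m\sum_{j=1}^m\E\big|\E(\Delta_iM\,\Delta_iN^j\mid\cH_{t_i})\big|.
\end{align*}
Fix $j$ and sum over $i$. By the Cauchy--Schwarz inequality, the intervals before $a_j$ contribute at most $\|M_T\|_2\|N^j_{a_j}\|_2\le h_j\|M_T\|_2$. Those inside the window contribute at most $\|M_{a_j+h_j}-M_{a_j}\|_2$. After the window $N^j$ is constant. Finally, the increments of $M$ over the windows are orthogonal, so
\[
\frac1m\sum_{j=1}^m\|M_{a_j+h_j}-M_{a_j}\|_2\le m^{-1/2}\|M_T\|_2.\qedhere
\]
\end{proof}

We can now prove the embedding theorem.

\begin{theorem}\label{th:embed}
Let $\FF\subset\GG$ be filtrations.
\begin{description}
\item[a)] Assume Hypothesis \ref{hyp}. For every $\eps>0$ there is a real random variable $L$, on an extension of $\Omega$, such that $\GG\subset\FF^L$ and $\GG$ is $\eps$-immersed in $\FF^L$.
\item[b)] Conversely, assume that there exists a $\GG$-Brownian motion, not necessarily $\FF$-adapted. If the conclusion of \textbf{a)} holds for every $\eps>0$, then Hypothesis \ref{hyp} holds.
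\end{description}
\end{theorem}

\begin{proof}
\textbf{a)} For each rational $s\in(0,T)$ choose a countable family of signs generating $\cG_s$. Enumerate as $(s_n,t_n,\xi_n)_{n\ge1}$ all the triples in which $s_n<t_n$ are rationals in $(0,T)$ and $\xi_n$ belongs to the family chosen for $s_n$.

We define filtrations $\GG=\GG^0\subset\GG^1\subset\cdots$ recursively, each one being an initial enlargement of the previous one by a variable with finitely many values. Every pair $\FF\subset\GG^n$ then satisfies Hypothesis \ref{hyp}, because a $\cG^n_s$-measurable variable agrees, on each set of a finite partition, with a $\cG_s$-measurable one.

Given $\GG^{n-1}$, choose an integer $m$, points $s_n\le a_1<\dots<a_m<t_n$ and numbers $h_1,\dots,h_m>0$ such that the windows $(a_j,a_j+h_j]$ are disjoint subsets of $(s_n,t_n]$ and
\begin{equation}\label{eq:choice}
m^{-1/2}+\max_jh_j\le\eps2^{-n}.
\end{equation}
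Lemma \ref{le:key} provides $\cF_{a_j+h_j}$-measurable signs $K_j$ such that $C_j=\xi_nK_j$ is an $(a_j,h_j)$-sign for $\GG^{n-1}$. Adjoin a variable $J$, uniform on $\{1,\dots,m\}$ and independent of everything defined so far, and set
\[
L_n=(J,C_J),\qquad \GG^n=(\GG^{n-1})^{L_n}.
\]
Finally, let $L=(L_n)_{n\ge1}$.

At step $n$ we have $\xi_n=C_JK_J$, so $\xi_n$ is $\cF_{t_n}\vee\sigma(L)$-measurable. Hence $\cG_s\subset\cF_t\vee\sigma(L)$ for all rationals $s<t$ in $(0,T)$. By the definition of the initial enlargement and the convention at $T$,
\begin{equation}\label{eq:equal}
\FF^L=\GG^L\supset\GG.
\end{equation}

By Lemma \ref{le:window}, \eqref{eq:choice} and Remark \ref{rm:imm}.iii), $\GG$ is $\eps$-immersed in every $\GG^n$. As $\cG^n_t\uparrow\cG_t\vee\sigma(L)$, martingale convergence gives \eqref{eq:imm} with the $\sigma$-algebras $\cG_{t_i}\vee\sigma(L)$. Apply this inequality to the partition in which $t_i$ is replaced by $t_i+\delta$ for $i<k$, and let $\delta\downarrow0$. The right-continuity of $M$ in $L^1$ and reverse martingale convergence give \eqref{eq:imm} for $\GG^L=\FF^L$.

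\textbf{b)} Let $s<r<t$, let $X$ generate $\cF_t$, let $\gamma$ be $\cG_s$-measurable, and put $A=\{X=\gamma\}$. Take $\Lambda\in\cG_r$ and a variable $L$ as in \textbf{a)}. Since $\cG_r\subset\cF_t\vee\sigma(L)$, we can write $1_\Lambda=\varphi(L,X)$ with $\varphi$ Borel. On $A$, the event $\Lambda$ therefore coincides with $\{\varphi(L,\gamma)=1\}\in\cF^L_s$. It follows that
\[
P(A\cap\Lambda\mid\cF_s^L)\,P(A\setminus\Lambda\mid\cF_s^L)=0.
\]
By Remark \ref{rm:imm}.ii), the same product with $\cG_s$ in place of $\cF^L_s$ has expectation at most $2\eps$. As $\eps$ is arbitrary, it vanishes.

Apply this to $\Lambda=\{Y\le q\}$, where $Y$ generates $\cG_r$ and $q$ is rational. We find that the random measure $P(A\cap\{Y\in\cdot\}\mid\cG_s)$ is carried by one point. It is dominated by the conditional law of $Y$ given $\cG_s$, which has no atoms by Proposition \ref{pr:hyp} for the pair $\GG\subset\GG$. Thus $P(A)=0$.
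\end{proof}

\section{The information drift and the value function under the embedding}\label{sec:drift}

From now on, $\FF$ is the augmented filtration of a Brownian motion $B$. We say that $B$ has \emph{drift} $\alpha$ in $\HH\supset\FF$ if $\alpha$ is $\HH$-predictable and $B-\int_0^\cdot\alpha_tdt$ is an $\HH$-Brownian motion. Norms of processes refer to the measure $\mu=dt\otimes P$ on $[0,T]\times\Omega$, and the weak-$L^2$ norm is defined by
\[
\|\beta\|_{2,\infty}^2=\sup_{\lambda>0}\lambda^2\mu(|\beta|>\lambda).
\]
For $1\le p<2$ we have $\|\beta\|_p\le c_{p,T}\|\beta\|_{2,\infty}$. The drift $(B_T-B_t)/(T-t)$ of It\^o's example is in weak $L^2$ but not in $L^2$.

Next we describe the control problems. Fix a nonempty compact set $U\subset\R$ and $\kappa>0$. Let $\mathcal K$ be the set of data $\pi=(x_0,b,\sigma,f,\psi)$ such that $|x_0|\le\kappa$ and the functions $b,\sigma,f:[0,T]\times\R\times U\to\R$ and $\psi:\R\to\R$ are bounded by $\kappa$ and $\kappa$-Lipschitz. The set $\mathcal K$ is a compact metric space for locally uniform convergence.

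Let $B$ be an $\HH$-semimartingale. An \emph{$\HH$-control} is an $\HH$-predictable process with values in $U$. For such a control $u$ and an $\cH_s$-measurable initial state $x$, consider
\[
dX_t=b(t,X_t,u_t)dt+\sigma(t,X_t,u_t)dB_t,\qquad X_s=x.
\]
The cost and the value are
\[
\Gamma_s(x,u)=\int_s^Tf(t,X_t,u_t)dt+\psi(X_T),\qquad V^\pi(\HH)=\inf_u\E\,\Gamma_0(x_0,u).
\]
The integrands are bounded, so the cost of an $\HH$-control is the same when it is computed in a larger filtration in which $B$ is a semimartingale.

\begin{rmk}\label{rm:stab}
We use the standard stability estimates for Lipschitz equations in the following form. Fix $\HH$, and let $A$ be the finite variation part of $B$ in $\HH$. Then $\sup_{t\ge s}|X_t-x|$ is bounded in probability, uniformly in $(\pi,s,x,u)$. Moreover, when $x$ ranges over a set bounded in probability, the map $(\pi,s,x,u)\mapsto\Gamma_s(x,u)\in L^1(\Omega)$ is uniformly continuous. Here states and controls carry the distances
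\[
\E\big(1\wedge|x-x'|\big)\qquad\text{and}\qquad\E\Big(1\wedge\int_0^T|u_t-u'_t|\,(dt+|dA_t|)\Big).
\]
These estimates follow by stopping when the variation of $A$ reaches a large level, and applying the inequalities of Doob and Gronwall in the clock $t+\int_0^t|dA|$.
\end{rmk}

The next two lemmas show that a sign with a short window has little effect on the drift and on the value.

\begin{lemma}\label{le:drift}
Let $W$ be an $\HH$-Brownian motion and $C$ an $(a,h)$-sign for $\HH$. Then $W$ has a drift $\beta$ in $\HH^C$, and
\[
\|\beta\|_2^2\le2,\qquad\|\beta\|_1\le h\sqrt{2T}+\sqrt{2h}.
\]
\end{lemma}

\begin{proof}
Let $N_t=\E(C\mid\cH_t)$ and write $d\langle N,W\rangle_t=\theta_tdt$. Since $P(C=c\mid\cH_t)=(1+cN_t)/2$, Jacod's formula \cite{Jacod} gives $\beta_t=C\theta_t/(1+CN_{t-})$. Conditioning on $\cH_{t-}$, we get $\E\beta_t^2\le\E\big(\theta_t^2/(1-N_{t-}^2)\big)$, with $0/0=0$.

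The function $\Psi(x)=\frac12(1+x)\log(1+x)+\frac12(1-x)\log(1-x)$ satisfies $\Psi''(x)=1/(1-x^2)$ and $0\le\Psi(x)\le x^2$. Apply It\^o's formula to $\Psi(\rho N)$, where $0<\rho<1$. The jump terms are nonnegative by convexity, and $d\langle N^c\rangle_t\ge\theta_t^2dt$. Taking expectations and letting $\rho\uparrow1$, we obtain
\[
\E\int_0^t\beta_s^2ds\le2\,\E N_t^2,\qquad t\in[0,T].
\]
The right-hand side is $2$ for $t=T$ and at most $2h^2$ for $t=a$. Also $\beta=0$ after $a+h$. The bound on $\|\beta\|_1$ follows from the Cauchy--Schwarz inequality on $[0,a]$ and on the window.
\end{proof}

\begin{lemma}\label{le:value}
Let $B$ be an $\HH$-semimartingale, $a<T$ and $\delta>0$. If $h$ is small enough, every $(a,h)$-sign $C$ for $\HH$ satisfies $V^\pi(\HH^C)\ge V^\pi(\HH)-\delta$ for all $\pi\in\mathcal K$.
\end{lemma}

\begin{proof}
On $\{C=c\}$, an $\HH^C$-control agrees with an $\HH$-control $u^c$. Its expected cost is therefore $\frac12\sum_{c=\pm1}\E\big((1+cC)\Gamma_0(x_0,u^c)\big)$. So it is enough to show, for $w=1\pm C$ and all $\HH$-controls $u$, that
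\begin{equation}\label{eq:weighted}
\E\big(w\,\Gamma_0(x_0,u)\big)\ge V^\pi(\HH)-\delta.
\end{equation}
Since $0\le w\le2$, Remark \ref{rm:stab} and the compactness of $\mathcal K$ reduce \eqref{eq:weighted} to finitely many data, with a smaller $\delta$. Hence we may fix $\pi$.

For $x\in\R$ put $v_s(x)=\operatorname*{ess\,inf}_u\E(\Gamma_s(x,u)\mid\cH_s)$. Two controls can be pasted after time $s$ along an event of $\cH_s$, so this family of conditional costs is directed downward. Consequently $v_s(x)$ is an $L^1$ limit of members of the family, and $\E v_s(x)=\inf_u\E\Gamma_s(x,u)$. By Remark \ref{rm:stab}, $\E v_{a+h}(x)\to\E v_a(x)$ as $h\downarrow0$. By the same remark and the right-continuity of $\HH$, for each $u$,
\[
v_{a+h}(x)\le\E(\Gamma_{a+h}(x,u)\mid\cH_{a+h})\longrightarrow\E(\Gamma_a(x,u)\mid\cH_a)\quad\text{in }L^1.
\]
Thus $(v_{a+h}(x)-v_a(x))^+\to0$ in $L^1$. Together with the convergence of the means, this gives
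\begin{equation}\label{eq:rc}
\|v_{a+h}(x)-v_a(x)\|_1\to0\qquad\text{as }h\downarrow0.
\end{equation}

Fix $\eta>0$. For a control $u$, let $X$ start from $x_0$ at time $0$, and put $R=\int_0^af(t,X_t,u_t)dt$. Then $\Gamma_0(x_0,u)=R+\Gamma_a(X_a,u)$. By Remark \ref{rm:stab} there are a finite set $\Sigma\subset\R$ and $h_0>0$ with the following property. If $\hat X$ is the point of $\Sigma$ nearest to $X_a$ (the smaller one in case of a tie), then
\begin{equation}\label{eq:grid}
\E\big|\Gamma_0(x_0,u)-R-\Gamma_s(\hat X,u)\big|\le\eta\qquad\text{for all $u$ and all }s\in[a,a+h_0].
\end{equation}
Follow $u$ up to time $a$ and then, on $\{\hat X=x\}$, use a control that is almost optimal for $v_a(x)$. By \eqref{eq:grid} with $s=a$, this shows that $\E(R+v_a(\hat X))\ge V^\pi(\HH)-\eta$.

Now let $h\le h_0$. The weight $w$ is $\cH_{a+h}$-measurable and $\E|\E(w\mid\cH_a)-1|\le h$. The variable $R+v_a(\hat X)$ is $\cH_a$-measurable and bounded by $\kappa(T+1)$. Hence \eqref{eq:grid} with $s=a+h$ yields
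\begin{align*}
\E\big(w\,\Gamma_0(x_0,u)\big)&\ge\E\big(w\,(R+v_{a+h}(\hat X))\big)-2\eta\\
&\ge V^\pi(\HH)-3\eta-\kappa(T+1)h-2\sum_{x\in\Sigma}\|v_{a+h}(x)-v_a(x)\|_1.
\end{align*}
The last line depends neither on $u$ nor on $C$. Taking $\eta=\delta/4$ and using \eqref{eq:rc}, we obtain \eqref{eq:weighted} for small $h$.
\end{proof}

The following is the main result of the paper.

\begin{theorem}\label{th:main}
Let $\GG\supset\FF$ be a filtration in which $B$ is a semimartingale, with canonical decomposition $B=\tilde B+A$. Fix $U$, $\kappa$ and $\eps>0$. On an extension of $\Omega$ there is a real random variable $L$ such that:
\begin{description}
\item[a)] $\GG\subset\FF^L$.
\item[b)] $\GG$ is $\eps$-immersed in $\FF^L$. In particular, every $\GG$-semimartingale is an $\FF^L$-semimartingale.
\item[c)] $B=W+A+\int_0^\cdot\beta_tdt$, where $W$ is an $\FF^L$-Brownian motion and $\beta$ is an $\FF^L$-predictable process with $\|\beta\|_{2,\infty}\le\eps$.
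\item[d)] $V^\pi(\GG)-\eps\le V^\pi(\FF^L)\le V^\pi(\GG)$ for all $\pi\in\mathcal K$.
\end{description}
\end{theorem}

\begin{proof}
Hypothesis \ref{hyp} holds by Proposition \ref{pr:hyp}. We run the construction of Theorem \ref{th:embed}, which gives \textbf{a)} and \textbf{b)}. At step $n$ we are free to take $m$ large, then to fix $a_1,\dots,a_m$, and then to choose $h_1,C_1,\dots,h_m,C_m$ in this order, with each $h_j$ as small as we wish. We use this freedom to obtain \textbf{c)} and \textbf{d)}.

Let $W^0=\tilde B$, and suppose that the $\GG^{n-1}$-Brownian motion $W^{n-1}$ has been defined. Let $\beta_j$ be its drift in $(\GG^{n-1})^{C_j}$, and put $g_j(\lambda)=\lambda^2\mu(|\beta_j|>\lambda)$. By Lemma \ref{le:drift},
\[
g_j(\lambda)\le2,\qquad \lim_{\lambda\to\infty}g_j(\lambda)=0,\qquad g_j(\lambda)\le\lambda\big(h_j\sqrt{2T}+\sqrt{2h_j}\big).
\]
Start from $\lambda_0=1$. Given $\lambda_{j-1}$, take $h_j$ so small that $g_j\le1/m$ on $(0,\lambda_{j-1}]$. Once $C_j$ is chosen, take $\lambda_j>\lambda_{j-1}$ such that $g_j\le1/m$ on $(\lambda_j,\infty)$. For each $\lambda$, at most one of the numbers $g_j(\lambda)$ then exceeds $1/m$.

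Conditioning on $J$ shows that $\beta^n:=\beta_J$ is the drift of $W^{n-1}$ in $\GG^n$. Furthermore,
\[
\|\beta^n\|_{2,\infty}^2=\sup_{\lambda>0}\frac1m\sum_{j=1}^mg_j(\lambda)\le\frac3m.
\]
We take $m$ large enough that $\|\beta^n\|_{2,\infty}\le\eps4^{-n}$, and set $W^n=W^{n-1}-\int_0^\cdot\beta^n_tdt$. By Lemma \ref{le:value}, the $h_j$ can be chosen so that we also have
\begin{equation}\label{eq:step}
V^\pi(\GG^n)=\frac1m\sum_{j=1}^mV^\pi\big((\GG^{n-1})^{C_j}\big)\ge V^\pi(\GG^{n-1})-\eps2^{-n},\qquad\pi\in\mathcal K.
\end{equation}

The series $\beta=\sum_n\beta^n$ converges absolutely in $L^1(\mu)$, and
\[
\mu(|\beta|>\lambda)\le\sum_{n\ge1}\mu\big(|\beta^n|>2^{-n}\lambda\big)\le\frac{\eps^2}{\lambda^2}\sum_{n\ge1}4^{-n}\le\frac{\eps^2}{\lambda^2}.
\]
Put $W=\tilde B-\int_0^\cdot\beta_tdt$. Then $W^n_t\to W_t$ in $L^1$, so $\E\big((W_t-W_s)1_\Lambda\big)=0$ for $s<t$ and $\Lambda\in\bigcup_n\cG^n_s$. By a monotone class argument, the $L^1$-continuity of $W$ and \eqref{eq:equal}, $W$ is an $\FF^L$-martingale. It is continuous with quadratic variation $t$, and L\'evy's theorem gives \textbf{c)}.

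The upper bound in \textbf{d)} follows from \textbf{a)}. On $(0,T]\times\Omega$, the predictable $\sigma$-algebras of the $\GG^n$ increase and generate that of $\GG^L=\FF^L$. Every $\FF^L$-control is therefore a limit of $\GG^n$-controls, in the distance of Remark \ref{rm:stab} for $\HH=\FF^L$. Thus $V^\pi(\FF^L)=\lim_nV^\pi(\GG^n)$, and \eqref{eq:step} gives the lower bound.
\end{proof}

\begin{cor}\label{co:char}
Let $1\le p<2$, and consider any one of the following properties of a filtration containing $\FF$:
\begin{itemize}
\item[i)] $B$ is a semimartingale in it;
\item[ii)] every $\FF$-semimartingale is a semimartingale in it;
\item[iii)] $B$ has a drift in it that belongs to $L^p(\mu)$.
\end{itemize}
A filtration $\GG\supset\FF$ has this property if and only if, on an extension of $\Omega$, it is contained in an initial enlargement of $\FF$ that has it.
\end{cor}

\begin{proof}
Each property implies i), so necessity follows from Theorem \ref{th:main}. Sufficiency follows from Stricker's theorem \cite[Chapter II]{Protter} for i) and ii), and by taking the $\GG$-predictable projection of the drift for iii).
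\end{proof}

On $(0,T]$, every $\FF^L$-predictable process has the form $\alpha_t(L)$ for an $\FF$-predictable random field $\alpha_t(x)$. For $1<p<2$, the initial enlargement obtained in case iii) therefore satisfies the standing assumption on the drift in \cite[Section 3]{LPR}.

\begin{rmk}
The extension of $\Omega$ is used only for \textbf{b)} and for the weak-$L^2$ bound. If we take $m=1$ at every step, $L$ is $\cG_T$-measurable. By Lemma \ref{le:drift} and interpolation, we can then arrange $\|\beta^n\|_{p_n}\le2^{-n}$ for a sequence $p_n\uparrow2$. Statements \textbf{a)} and \textbf{d)} remain true, and the decomposition in \textbf{c)} holds with $\beta\in L^p(\mu)$ for all $p<2$.
\end{rmk}

\section{A dichotomy at the critical exponent}\label{sec:critical}

We now ask what remains of Corollary \ref{co:char} when $p=2$. Write $\mathrm{Ent}(\cdot\mid\cdot)$ for relative entropy and $\mathbb W$ for Wiener measure. A variable $L$ with law $\nu$ satisfies \emph{Jacod's condition} on $[0,T]$ if the law of $(L,B)$ is absolutely continuous with respect to $\nu\otimes\mathbb W$. The mutual information is $I(L;B)=\mathrm{Ent}\big(\mathrm{law}(L,B)\mid\nu\otimes\mathbb W\big)$.

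\begin{rmk}\label{rm:jacod}
We need three facts.
\begin{itemize}
\item[i)] Jacod's condition holds if and only if $B$ has a drift $\alpha^L$ in $\FF^L$ with $\int_0^T(\alpha^L_t)^2dt<\infty$ almost surely (apply \cite[Chapter 7]{LS} conditionally on $L$). In that case $I(L;B)=\frac12\|\alpha^L\|_2^2$; see \cite[Section 5]{ADI}.
\item[ii)] If $\FF\subset\GG\subset\FF^L$ and $\alpha^L\in L^2(\mu)$, then the drift $\alpha$ of $B$ in $\GG$ is the orthogonal projection of $\alpha^L$ onto the $\GG$-predictable processes \cite[Lemma 1.6]{ADI}. Hence $2I(L;B)=\|\alpha\|_2^2+\|\alpha^L-\alpha\|_2^2$.
\item[iii)] Under $Q=\nu\otimes\mathbb W$ on $\R\times C[0,T]$, the completed filtration generated by $(\ell,w_s;\,s\le t)$ is right-continuous, and each of its martingales is its initial value plus an It\^o integral against $w$. Right-continuity and absolute continuity show that, under Jacod's condition, every $\cF^L_t$-measurable variable equals $\phi(L,B)$ for a Borel function $\phi$ that depends on the path only up to time $t$.
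\end{itemize}
\end{rmk}

Define the cost of delivering $\GG$ at time zero by
\[
\mathcal C(\GG)=\inf\big\{I(L;B):\ L\text{ is defined on an extension of }\Omega\text{ and }\GG\subset\FF^L\big\}.
\]

\begin{theorem}\label{th:critical}
Suppose that $B$ has a drift $\alpha\in L^2(\mu)$ in $\GG\supset\FF$. If $\GG\subset\FF^{L_0}$ for some $L_0$, possibly on an extension, that satisfies Jacod's condition, then
\[
\mathcal C(\GG)=\frac12\,\E\int_0^T\alpha_t^2dt.
\]
In this case there are initial enlargements containing $\GG$ whose drifts are arbitrarily close to $\alpha$ in $L^2(\mu)$. If there is no such $L_0$, then $\mathcal C(\GG)=\infty$.
\end{theorem}

Note that $I(L_0;B)$ is allowed to be infinite.

\begin{proof}
Finite mutual information implies Jacod's condition, which gives the last assertion. By Remark \ref{rm:jacod}.ii), it only remains to prove $\mathcal C(\GG)\le\frac12\|\alpha\|_2^2$ when $L_0$ exists.

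\emph{Step 1: reduction to a problem about laws.} Let $\mathbb D$ be the set of points $kT2^{-n}$ in $(0,T]$. For $r\in\mathbb D$, let $Y_r$ generate $\cG_r$. A \emph{rule} is a family $\chi=(\chi_r)_{r\in\mathbb D}$ of Borel functions $\chi_r(z,w)$ on $\R\times C[0,T]$, where $\chi_r$ depends on $w$ only up to time $r$. By Remark \ref{rm:jacod}.iii), $Y=\phi(L_0,B)$ for some rule $\phi$.

Let $\mathcal M$ be the set of laws on $S=C[0,T]\times\R^{\mathbb D}$ of the pairs $(W,\chi(Z,W))$, where $\chi$ is a rule, $W$ is a Brownian motion and $Z$ is independent of $W$. This set is closed under countable mixtures. Let $Q=\mathrm{law}(L_0)\otimes\mathbb W$, let $\mathsf Q$ be the law of $(w,\phi(\ell,w))$ under $Q$, and let $\mathsf P$ be the law of $(B,Y)$. Then $\mathsf P\ll\mathsf Q$ and $\mathsf Q\in\mathcal M$. We claim that
\begin{equation}\label{eq:reduce}
\mathcal C(\GG)\le\mathrm{Ent}(\mathsf P\mid\mathsf R)\qquad\text{for all }\mathsf R\in\mathcal M.
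\end{equation}
We may assume $\mathsf P\ll\mathsf R$. Take the conditional law of $Z$ given $(W,\chi(Z,W))$, evaluate this kernel at $(B,Y)$, and draw $L$ from it on an extension of $\Omega$. The law of $(L,B,Y)$ has density $d\mathsf P/d\mathsf R$ with respect to the law of $(Z,W,\chi(Z,W))$. Hence $Y=\chi(L,B)$ almost surely, so $\GG\subset\FF^L$. Moreover,
\[
I(L;B)\le\mathrm{Ent}\big(\mathrm{law}(L,B)\mid\mathrm{law}(Z)\otimes\mathbb W\big)\le\mathrm{Ent}(\mathsf P\mid\mathsf R),
\]
which proves \eqref{eq:reduce}.

Let $\mathcal D$ be the set of densities $d\mathsf R/d\mathsf Q$ of those $\mathsf R\in\mathcal M$ with $\mathsf R\ll\mathsf Q$. Put $\tilde B=B-\int_0^\cdot\alpha_tdt$ and $D_t=\exp\big(-\int_0^t\alpha\,d\tilde B-\frac12\int_0^t\alpha^2ds\big)$. In the next two steps we show that every bounded Borel function $g\ge0$ on $S$ satisfies
\begin{equation}\label{eq:super}
\E\big(D_T\,g(B,Y)\big)\le c(g):=\sup_{z\in\mathcal D}\int gz\,d\mathsf Q.
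\end{equation}

\emph{Step 2: redrawing the signal along a grid.} We work under $Q$. Let $\cH_t$ be the filtration of Remark \ref{rm:jacod}.iii). For $r\in\mathbb D$, let $\cY_r\subset\cH_r$ be generated by the \emph{data up to $r$}, namely $(w_s)_{s\le r}$ and $(\phi_q)_{q\le r}$. Let $\cY_0$ be trivial. On the grid $r_i=iT2^{-n}$ define $v^n_T=g(w,\phi)$ and, backwards in $i$,
\[
\hat v_i=\E_Q(v^n_{r_{i+1}}\mid\cH_{r_i}),\qquad v^n_{r_i}=\text{the least $\cY_{r_i}$-measurable majorant of }\hat v_i,
\]
where inequalities are understood $Q$-almost surely. In particular $v_0^n$ is a constant.

Fix $\eta>0$. By minimality, the event $A_i=\{\hat v_i>v^n_{r_i}-\eta\}$ satisfies $Q(A_i\mid\cY_{r_i})>0$ almost surely. Put
\[
\rho_i=\frac{1_{A_i}}{Q(A_i\mid\cY_{r_i})},\qquad \zeta_i=\E_Q(\rho_i\mid\cY_{r_{i+1}}).
\]
Consider the following rule, in which $Z$ codes $2^n$ independent uniform variables. At time $r_i$, use the next uniform variable to draw $\ell_i$ from the conditional law, under $\rho_iQ$, of $\ell$ given the data up to $r_i$, evaluated at the data produced so far. Then produce the values $\phi_q(\ell_i,W)$ for $r_i<q\le r_{i+1}$.

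The variable $\rho_i$ is $\cH_{r_i}$-measurable and $\E_Q(\rho_i\mid\cY_{r_i})=1$. So, under $\rho_iQ$, the data up to $r_i$ have the same law as under $Q$, and the later increments of $w$ are Brownian and independent of $\cH_{r_i}$. The transition kernel of our rule, from the data up to $r_i$ to the data up to $r_{i+1}$, is therefore that of $\rho_iQ$. It has density $\zeta_i$ with respect to the kernel of $Q$. By induction on $i$, the law produced by the rule has density $\prod_i\zeta_i$ with respect to $\mathsf Q$, and this density belongs to $\mathcal D$. Since
\[
\E_Q(\zeta_iv^n_{r_{i+1}}\mid\cY_{r_i})=\E_Q(\rho_i\hat v_i\mid\cY_{r_i})\ge v^n_{r_i}-\eta,
\]
successive conditioning gives $c(g)\ge v^n_0-2^n\eta$. Letting $\eta\downarrow0$, we get $v_0^n\le c(g)$.

\emph{Step 3: proof of \eqref{eq:super}.} On its grid, $v^n$ is the least $(\cY_r)$-adapted $(\cH_r)$-supermartingale with terminal value $g(w,\phi)$. Hence $v^n$ increases with $n$ to a bounded supermartingale indexed by $\mathbb D\cup\{0\}$. Its right limits, together with its terminal value, form a c\`adl\`ag $(\cH_t)$-supermartingale $v\ge0$ with $v_0\le c(g)$ and $v_T=g(w,\phi)$. The Doob--Meyer decomposition and Remark \ref{rm:jacod}.iii) provide a predictable $\theta$, with $\int_0^T\theta_t^2dt<\infty$, such that
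\begin{equation}\label{eq:hedge}
0\le v_t\le c(g)+\int_0^t\theta_s\,dw_s,\qquad[v,w]_t=\int_0^t\theta_sds.
\end{equation}

Stochastic integrals and brackets are preserved by an absolutely continuous change of measure. So \eqref{eq:hedge} holds on $\Omega$, in the filtration $\FF^{L_0}$, after the substitution $(\ell,w)=(L_0,B)$. On $\Omega$ the process $v$ is $\GG$-adapted, because the data up to $r$ are $\cG_r$-measurable and $\GG$ is right-continuous. Thus $[v,B]$ is $\GG$-adapted, and $\theta$ agrees $\mu$-almost everywhere with a $\GG$-predictable process. The drifts of $B$ in $\GG$ and in $\FF^{L_0}$ have square-integrable paths, so $\int\theta\,dB$ exists in both filtrations. By truncation of $\theta$, the two integrals agree.

Put $\Xi=c(g)+\int_0^\cdot\theta\,dB$. It\^o's formula gives $d(D\Xi)=D(\theta-\alpha\Xi)\,d\tilde B$. So $D\Xi$ is a nonnegative $\GG$-local martingale, and $\E(D_Tg(B,Y))\le\E(D_T\Xi_T)\le c(g)$.

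\emph{Step 4: conclusion.} Write $D_T=k(B,Y)$ with $k>0$ Borel, and put $z^*=k\,d\mathsf P/d\mathsf Q$. Inequality \eqref{eq:super} says that $\int gz^*d\mathsf Q\le\sup_{z\in\mathcal D}\int gz\,d\mathsf Q$ for all $g\in L^\infty_+(\mathsf Q)$. By the Hahn--Banach theorem, $z^*$ lies in the $L^1(\mathsf Q)$-closure of the convex set $\mathcal D-L^1_+(\mathsf Q)$. So there are $z_n\in\mathcal D$ with $(z^*-z_n)^+\to0$ in $L^1(\mathsf Q)$, and hence in $\mathsf P$-probability.

Fix $\delta\in(0,1)$. As $z^*>0$ holds $\mathsf P$-almost surely, we may pass to a subsequence such that
\[
\mathsf P\big(z_n<(1-\delta)z^*\big)\le\delta2^{-n},\qquad n\ge0.
\]
Let $\tau$ be the first $n\ge0$ with $z_n\ge(1-\delta)z^*$. Then $\int\tau\,d\mathsf P\le2\delta$. The mixture $z=(1-\delta)\sum_{n\ge0}\delta^nz_n$ belongs to $\mathcal D$, and $z\ge(1-\delta)^2\delta^\tau z^*$. Therefore
\[
\mathrm{Ent}(\mathsf P\mid z\mathsf Q)\le-\E\log D_T-2\log(1-\delta)+2\delta\log(1/\delta).
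\]
Since $-\E\log D_T=\frac12\|\alpha\|_2^2$, the theorem follows from \eqref{eq:reduce} on letting $\delta\downarrow0$.
\end{proof}

The first alternative covers the usual noisy observations. Suppose that $\GG$ is generated by $B$ and $O=\int_0^\cdot\vartheta_sds+B'$, where $\vartheta$ is a bounded measurable functional of the whole path of $B$ and $B'$ is an independent Brownian motion. The Cameron--Martin formula gives $I(O;B)<\infty$, so we may take for $L_0$ the path of $O$. The second alternative also occurs, even with zero drift.

\begin{prop}\label{pr:tsirelson}
On a suitable probability space there is a filtration $\GG\supset\FF$ in which $B$ is a Brownian motion, but such that no $L$ with $\GG\subset\FF^L$ satisfies Jacod's condition. Thus $\mathcal C(\GG)=\infty$, the weak-$L^2$ norm in Theorem \ref{th:main} cannot be replaced by the $L^2$ norm, and Corollary \ref{co:char}.iii) fails for $p=2$.
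\end{prop}

\begin{proof}
For $k\ge0$ let $t_k=2^{-k-1}T$, and let $e_k$ be the sign of $B_{t_k}-B_{t_{k+1}}$. Let $\xi_0$ be a fair sign independent of $B$, and put $\xi_{k+1}=\xi_ke_k$. Each $\xi_k$ is independent of $B$. For $t>0$, the $\sigma$-algebra $\cG_t=\cF_t\vee\sigma(\xi_k)$ is the same for all $k$ with $t_k\le t$. With $\cG_0=\bigcap_{t>0}\cG_t$, this defines a filtration in which $B$ is a Brownian motion.

Suppose that $\GG\subset\FF^L$ and that $L$ satisfies Jacod's condition. By Remark \ref{rm:jacod}.iii), $\xi_k=\phi_k(L,B)$, where $\phi_k$ takes values in $\{-1,1\}$ and depends on the path only up to $t_k$. On $\R\times C[0,T]$, put $\zeta_k=\phi_ke_0\cdots e_{k-1}$. Under $Q$, the fair sign $e_{k-1}$ is independent of $\ell$, the path up to $t_k$ and the increments after $t_{k-1}$, taken together. So $\zeta_k$ is orthogonal to every square-integrable function of $\ell$ and the increments after $t_{k-1}$. These subspaces increase and their union is dense, whence $\zeta_k\to0$ weakly in $L^2(Q)$.

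The event $A=\{\zeta_k=\zeta_0\text{ for all }k\}$ then satisfies $Q(A)=\E_Q(1_A\zeta_0\zeta_k)\to0$. But $(L,B)\in A$ almost surely, because $\xi_ke_0\cdots e_{k-1}=\xi_0$. This contradicts Jacod's condition. The remaining assertions follow from Remark \ref{rm:jacod}.i).
\end{proof}

\section{Applications to a market with an insider}\label{sec:appl}

We finish with two examples. The first uses the dichotomy, and the second uses Theorem \ref{th:main}.

\begin{example}
Consider the wealth problem of \cite[Section 4]{LPR}. Assume that the interest rate $r$, the rate of return $\tilde r$ and the volatility $\sigma$ are bounded and $\FF$-predictable, and that $\sigma$ is bounded below by a positive constant. Put $R_t=\int_0^tr_sds$ and $S=\int_0^\cdot e^{-R}\sigma\,dB$. We let the portfolio $u$ range over the bounded $\HH$-predictable step processes, so that the forward integral against $S$ is a finite sum for any $\HH\supset\FF$. The cost, which is a quadratic penalty minus the discounted terminal wealth, is
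\[
\mathcal J(u)=\E\Big(\int_0^Tau_t^2dt-x-\int_0^Te^{-R_t}(\tilde r_t-r_t)u_tdt-\int_0^Tu_tdS_t\Big),\qquad a>0.
\]
Its infimum $V(\HH)$ is finite if and only if $u\mapsto\E\int_0^Tu\,dS$ is continuous in $L^2(\mu)$. By the Riesz representation theorem, this holds exactly when $B$ has a drift $\gamma\in L^2(\mu)$ in $\HH$. Completing the square then gives
\[
V(\HH)=-x-\frac1{4a}\,\E\int_0^Te^{-2R_t}(\tilde r_t-r_t+\sigma_t\gamma_t)^2dt.
\]
Suppose that $V(\GG)$ is finite. If $\GG\subset\FF^L$ and $V(\FF^L)$ is finite too, Remark \ref{rm:jacod}.ii) yields
\[
V(\GG)-V(\FF^L)=\frac1{4a}\,\E\int_0^Te^{-2R_t}\sigma_t^2(\alpha^L_t-\alpha_t)^2dt.
\]
Theorem \ref{th:critical} now shows that
\[
\sup\{V(\FF^L):\GG\subset\FF^L\}\in\{V(\GG),-\infty\}.
\]
For the filtration of Proposition \ref{pr:tsirelson} we have $V(\GG)=V(\FF)$, so this information is worthless to the investor. Yet every signal at time zero that reproduces it makes the cost unbounded below.
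\end{example}

\begin{example}
Under Jacod's condition, the martingale part of $B$ represents all $\FF^L$-martingales up to their initial values (Fontana \cite{Fontana}). Without this condition no finite family need suffice, even under (H$'$).

Let $B^1,B^2,\dots$ be independent Brownian motions, independent of $B$, and let $\GG$ be generated by $B$ and all the $B^i$. Take $L$ from Theorem \ref{th:main}. The filtration $\FF^L$ is built from one Brownian motion and one real number. It preserves all $\FF$-semimartingales, and $B$ has a drift in it that belongs to $L^p(\mu)$ for all $p<2$. Nevertheless, every $B^i$ is an $\FF^L$-semimartingale. Brackets do not depend on the filtration, so the martingale parts of $B,B^1,B^2,\dots$ are infinitely many independent $\FF^L$-Brownian motions. If $n$ local martingales had the representation property, the bracket matrix of any $n+1$ of these Brownian motions would have a density of rank at most $n$, which is false.

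Thus the assumption that the drift is in $L^p$ for some $p>1$ does not confine the noise seen by an insider informed at time zero to finitely many dimensions.
\end{example}

\end{document}
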